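# Controllability and Stabilization of Networks without Community Structure from Blurred Coarse Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear system on an unknown network of $n$ nodes. The only data are the sizes of $m$ groups of nodes and the total edge weight between each pair of groups. Earlier controllability guarantees for such data assume a stochastic block model. We drop the network model and assume instead that the measurement is *blurred*: nodes fall into groups independently, with probabilities that a known high-pass filter nearly annihilates. Examples are uniform mixing within parcels and Gaussian localization error of $\sqrt{\log n}$ voxel widths.

Suppose the groups have equal expected size at least $\log n$, and $R=md/(n\log n)\ge1$. We prove that, for every loopless directed graph with degrees at most $d$, the filtered data matrix reproduces the fine adjacency matrix with high probability, up to an orthogonal change of coordinates and a spectral-norm error $O(d\sqrt{\log(2+R)/R})$. This yields estimates of the Gramians and impulse responses of stable systems. It also yields an explicit coarse feedback law that stabilizes the whole fine system once $R$ is large in terms of the open-loop gain.

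For undirected graphs with comparable average and maximum degree, and either a spectral gap or a stability margin, we also bound the error in estimating group average controllability. For a family of parcel measurements with $n^{1/2+a}\le d\le n^{1-a}$, we show that $\Theta((n/d)\log n)$ groups are necessary and sufficient for this task.

## 1 Introduction

This paper asks how much of the control theory of a large network can be recovered from a low-resolution measurement of its wiring. The question comes from neuroscience. Controllability scores are computed from imaging data in which one unit aggregates many neurons [2], while stimulation acts on the neurons themselves.

Ghoroghchian, Anguluri, Dasarathy and Draper [1] formulated the problem as *passive* model order reduction. The analyst receives a coarse matrix $\widetilde A=WAW^{\mathsf T}$, knows neither $A$ nor $W$, and wants the average controllability of each measured group in the fine system. They assumed a stochastic block model and analyzed two estimators. The first needs groups that nearly align with communities. The second needs at least one pure group in each community. Both error bounds contain a multiple of $\sqrt{n/(mr)}\ge 1$, where $r$ is the group size. They concluded that structure such as communities appears necessary, and left other controllability metrics open.

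Our goal is to find out whether a network model is needed at all, and whether coarse data suffice to *control* the fine system. Both estimators in [1] rely on the expectation of the coarse matrix. We use the fluctuations around it. When the instrument is slightly blurred, chance decides which of several nearby groups receives a given node. A high-pass filter removes the systematic part of this assignment. What remains is a nearly isotropic random sketch of the entire network, although the analyst neither designed the sketch nor knows it.

The contributions are as follows. The upper bounds all require the blur condition of Assumption 2.

1. In Section 3, we build a model of order $m$ by filtering the coarse matrix. We bound its distance from the fine system, together with all normalized coarse inputs and outputs, under a single orthogonal change of coordinates. The network may be directed, signed and weighted, and the groups may cover a vanishing fraction of it. We deduce bounds for Gramians and impulse responses, and construct a stabilizing controller.

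2. In Section 4, we estimate the group average controllability vector in the error metric of [1]. The graph must be undirected, with comparable average and maximum degree, and have a spectral gap or a stability margin. It need not have communities.

3. In Section 5, we prove lower bounds. For a family of parcel instruments and a polynomial range of degrees, the number of groups needed for the estimation problem is $\Theta((n/d)\log n)$, including the logarithm. We also show that a designer who knows $A$ can improve our worst-case model error, or the number of actuators needed for stabilization at a fixed gain, by at most logarithmic factors.

Our assumptions are not comparable with those of [1]. We allow far more general networks, but not arbitrary deterministic groups. Remark 2 shows that one cannot allow both.

### 1.1 Related work

*Controllability and model reduction of networks*: Gramian-based metrics are discussed in [2, 3]. Clustering-based reduction [4] and control-preserving aggregation [5] choose their groups using the fine network. The closest work without access to that network is [1].

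*Inference from aggregated networks*: Communities and network statistics have been estimated from aggregated counts under generative models [6, 7, 8, 9]. Tseng [10] shows, for a two-community model in which every node reports its counts, that fluctuations can carry information absent from the means. The broader idea that randomness makes a coarse instrument more informative is classical in dithering [11].

*Spectral sketching*: Our filtered measurement resembles CountSketch [12]. Spectra can be estimated from Gaussian sketches [13, 14] and from random principal submatrices [15, 16, 17], and eigenvectors from sampled columns [18]. For symmetric eigenvalue estimation, [17] obtains sharper logarithmic factors than ours. Our proof borrows three ideas from this literature:

- the split into an incoherent dominant part and a small remainder [15];
- subspace embeddings whose distortion depends on the eigenvalue scale [14, 16];
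- the decoupling approach to norms of random submatrices [19, 20].

Spectra alone do not determine the input-output behavior of a system. Theorem 1 provides a common change of coordinates for a nonsymmetric matrix, its inputs and its outputs, and does so for a sketch with correlated rows. We are not aware of an earlier result of this form.

**Notation**: We write $\|\cdot\|$ for the Euclidean and spectral norms. The Frobenius, nuclear and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The spectral radius is $\rho(\cdot)$. The vector $\operatorname{diag}(X)$ is the diagonal of $X$, and $\operatorname{Diag}(x)$ is the diagonal matrix with diagonal $x$. The letter $C$ denotes absolute constants, and $C_\gamma$ constants depending only on $\gamma$. Logarithms are natural, and $n$ exceeds an absolute constant throughout.

## 2 Preliminaries and Problem Statement

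### 2.1 Dynamical systems and controllability

The fine-scale system is
$$x[t+1]=\alpha A\,x[t]+B\,u[t],\tag{1}$$
where $A\in\mathbb R^{n\times n}$ is a fixed adjacency matrix and $\alpha>0$ is a gain. For a stable matrix $X$, the controllability Gramian is
$$\mathcal C(X,B)=\sum_{t\ge0}X^tBB^{\mathsf T}(X^{\mathsf T})^t.$$
Its trace is the *average controllability*.

**Assumption 1 (Normalization).** The matrix $A$ has zero diagonal and $\|A\|_{\max}\le1$. Every row and column has squared Euclidean norm at most $d$.

For an unweighted graph, $d$ bounds the in-degrees and out-degrees, and $\|A\|\le d$.

### 2.2 Fine Graph and Coarse Measurements

**Definition 1 (Instrument).** An instrument is a matrix $P\in[0,1]^{m\times n}$ with $m\le n$. Its columns sum to the *coverage* $q\in(0,1]$, and its rows sum to at most $r$, where $r\ge\log n$. Independently for each $v$, node $v$ joins group $\mathcal K_i$ with probability $P_{iv}$, and is unmeasured with probability $1-q$. We write $Z_{iv}=1\{v\in\mathcal K_i\}$ and $r_i=|\mathcal K_i|$.

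The analyst knows $q$ and observes the sizes $r_i$ and the matrix
$$N=ZAZ^{\mathsf T}.$$
Given the sizes, $N$ is equivalent to the coarse matrix $WAW^{\mathsf T}$ of [1], where $W=\operatorname{Diag}(1/r_i)Z$.

**Assumption 2 (Blur).** The analyst knows a matrix $H\succeq0$ of size $m\times m$, with unit diagonal and absolute row sums at most $4$, such that the *filter* $F=H^{1/2}$ satisfies $\|FP\|^2\le q/n$.

**Example 1 (Parcels).** The nodes are partitioned arbitrarily into parcels, and each parcel has its own $g\ge2$ groups. A measured node joins one of its parcel's groups uniformly at random. Let $M$ be the $m\times m$ matrix that averages over the groups of each parcel. Then $H=\frac g{g-1}(I-M)$ has unit diagonal and absolute row sums $2$, and $FP=0$. The analyst needs to know only which groups share a parcel.

**Example 2 (Gaussian blur).** The groups are the unit voxels of a torus whose side is divisible by $4$. The nodes have arbitrary fixed positions. A measured node is assigned to the voxel containing its position plus independent $\mathcal N(0,\sigma^2I)$ noise. If $\sigma\ge\sqrt{\log n}$, Assumption 2 holds with a convolution filter that does not depend on the positions (Appendix A.7).

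**Remark 1.** The randomness may belong to the network's embedding rather than to the device. Example 1 also describes a perfectly sharp scanner when each node's position within its parcel is uniform and independent of the other positions and of the wiring.

**Remark 2 (Blur cannot simply be dropped).** Fix deterministic groups of size $r$, with $4\mid r$, and a nonempty graph $A_0$ on the groups. Let $E$ be the $r\times r$ matrix with one all-ones diagonal block of size $r/2$ and zeros elsewhere. Let $E'$ consist of four all-ones diagonal blocks of size $r/4$. Then $A_0\otimes E$ and $A_0\otimes E'$ give the same data, but their spectral radii differ by a factor of two.

### 2.3 Problem Statement

A coarse sensor reports the sum of the states in a group. A coarse actuator sends one signal to every node of a group. We allow linear combinations of these.

**Definition 2 (Port).** A port is a matrix $T=LZ$ with $\|L\|\le2q^{-1/2}$ and $\|LP\|\le1$. The matrix $L$ may depend on the data. A port is used as an output $y=Tx$ or as an input matrix $B=T^{\mathsf T}$.

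The two inequalities only fix a scale. Since $\|P\|\le\sqrt{qr}$, every set of rows of $(qr)^{-1/2}Z$ is a port.

Our first task is to approximate the behavior of (1) between ports. The second is to stabilize (1) through ports. For these tasks $\alpha$ is known.

The third task is the one posed in [1]. Fix a known $\epsilon>0$, let $w_i$ be the $i$-th row of $W$, and set
$$\theta_i=\operatorname{tr}\mathcal C\Big(\frac{A}{\epsilon+\rho(A)},\operatorname{Diag}(w_i)\Big),\qquad \pi_i=\frac{r_i\theta_i-1}{\sum_j(r_j\theta_j-1)}.\tag{2}$$
An estimator returns a probability vector $\widehat\pi$ and has error $\|\widehat\pi-\pi\|_1\le2$. For equal group sizes this is the metric of [1]. Whenever a division by zero occurs in defining $\pi$ or $\widehat\pi$, we take that vector to be uniform.

The results are expressed through the *resolution*
$$R=\frac{qd}{r\log n}.$$
If all rows of $P$ sum to $r$, then $R=md/(n\log n)$, whatever the coverage.

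## 3 Approximating the Fine-Scale System: Fluctuation-based Approach

Our reduced-order state matrix is
$$\widehat A=q^{-1}FNF=SAS^{\mathsf T},\qquad S=q^{-1/2}FZ.\tag{3}$$
The matrix $S$ is a port, and $\mathbb E[S^{\mathsf T}S]$ is within $1/n$ of the identity. In Example 1, formula (3) discards the parcel-level connectivity $MNM$ entirely.

**Theorem 1 (Reconstruction up to an orthogonal change of coordinates).** *Let Assumptions 1 and 2 hold, let $R\ge1$, and put*
$$\eta=\frac{Cd}{\sqrt R}\sqrt{\log\big(2+\sqrt R\,\|A\|/d\big)}$$
*for a sufficiently large absolute constant $C$. With probability at least $1-1/n$, there is $U\in\mathbb R^{n\times m}$ with $U^{\mathsf T}U=I$ such that*
$$\|A-U\widehat AU^{\mathsf T}\|\le\eta.\tag{4}$$
*Moreover, simultaneously for $T=I$ and for every port $T$,*
$$\|(US-I)AT^{\mathsf T}\|\le\eta,\qquad\|TA(US-I)^{\mathsf T}\|\le\eta,\tag{5}$$
*and $\|AT^{\mathsf T}\|+\|TA\|\le C(\|A\|+\eta)$.*

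For unweighted graphs, $\eta\le Cd\sqrt{\log(2+R)/R}$. The matrix $U$ depends on the unknown network, and none of our procedures computes it.

The theorem controls all lags of the dynamics at once. For ports $T=LZ$ and $T'=L'Z$, define
$$\widehat B=SAT^{\mathsf T}=q^{-1/2}FNL^{\mathsf T},\qquad\widehat C=T'AS^{\mathsf T}=q^{-1/2}L'NF.$$
Both matrices are computable from the data.

**Corollary 1 (Gramians and impulse responses).** *Suppose $\beta=\sum_{t\ge0}\|(\alpha A)^t\|$ satisfies $2\beta\alpha\eta\le1$. On the event of Theorem 1, $\alpha\widehat A$ is stable, and for all ports $T,T'$,*
$$\big\|\mathcal C(\alpha A,T^{\mathsf T})-T^{\mathsf T}T-U\,\mathcal C(\alpha\widehat A,\alpha\widehat B)\,U^{\mathsf T}\big\|\le C\beta^5\alpha\eta,$$
$$\sum_{t\ge0}\alpha^{t+2}\big\|T'A^{t+2}T^{\mathsf T}-\widehat C\widehat A^{\,t}\widehat B\big\|\le C\beta^4\alpha\eta .$$

The term $T^{\mathsf T}T$ does not involve the network. Thus every eigenvalue of the network-dependent part of the Gramian is estimated to the stated additive accuracy, for all $2^m$ sets of actuated groups simultaneously. The first two impulse-response matrices, $T'T^{\mathsf T}$ and $\alpha T'AT^{\mathsf T}$, are known exactly.

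The next result does not require open-loop stability. Note that $SS^{\mathsf T}=q^{-1}F\operatorname{Diag}(r_i)F$ is known.

**Theorem 2 (Stabilization from coarse data).** *Take $B=S^{\mathsf T}$ and $y[t]=Sx[t]$ in (1), and apply the feedback law*
$$u[t]=-\alpha\widehat A\,\big(y[t]-(SS^{\mathsf T}-I)\,u[t-1]\big).\tag{6}$$
*On the event of Theorem 1, the closed-loop system with state $(x[t],u[t-1])\in\mathbb R^{n+m}$ has spectral radius at most*
$$3\alpha\,\eta^{1/3}(\|A\|+\eta)^{2/3}.$$

For an unweighted graph this is at most $C\alpha d\,(\log(2+R)/R)^{1/6}$. Hence, for any fixed value of $\alpha d$ and groups of equal expected size, $O((n/d)\log n)$ groups suffice to stabilize all $n$ states. The controller uses no individual node or edge.

## 4 Approximating Group Average Controllability

The vector $\pi$ in (2) depends on diagonal entries of a function of $A$. We estimate it by local averaging.

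Partition the $m$ groups into *cells* of $g$ groups each, and let $M$ average over cells. The quantity
$$\omega=\max_v\;\frac1q\sum_{i,j}F_{ij}^2\,\big|P_{jv}-(MP)_{iv}\big|$$
measures how much the blur varies across a cell and the filter. In Example 1, with parcels as cells, $\omega=0$. In Example 2, with cells of $g$ consecutive voxels along the filtered axis, $\omega\le C(g+\log\sigma)/\sigma$ (Appendix A.7).

**Algorithm 1 (Group average controllability from fluctuations).**

1. Compute $\widehat A$ from (3) and set $\widehat z=\epsilon+\|\widehat A\|$.
2. Compute $\widehat\Psi=\sum_{k\ge2}(\widehat A/\widehat z)^{2k}$.
3. Set $\widehat c=(q\widehat z)^{-2}N\mathbf 1+M\operatorname{diag}(\widehat\Psi)$.
4. Return the probability vector $\widehat\pi$ with $\widehat\pi_i\propto\widehat c_i/r_i$.

**Assumption 3.** For some $\gamma\in(0,1)$, the following hold.

- (i) The graph is undirected and unweighted, with average degree at least $\gamma d$.
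- (ii) Every row of $P$ sums to at least $\gamma r$, and $\gamma r\ge20\log n$.
- (iii) Either $\epsilon\ge\gamma\rho(A)$, or all but one of the eigenvalues of $A$, counted with multiplicity, have modulus at most $(1-\gamma)\rho(A)$.

In the first case of (iii), set $\kappa=1$. In the second, set $\kappa=\sqrt n\,\|\phi\|_\infty$, where $\phi$ is the unit Perron vector. The identity $\phi=A\phi/\rho(A)$ gives $\kappa\le\gamma^{-1}\sqrt{n/d}$.

**Theorem 3 ($\ell_1$ error bound).** *Under Assumptions 1–3, if $R\ge1$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat\pi-\pi\|_1\le C_\gamma\left(\sqrt{\frac{\log(2+R)}R}+\frac1{\sqrt g}+\omega+\frac\kappa{\sqrt r}\right).$$

The first term is the error of the reduced model. The next two come from local averaging, and the last is the sampling variation of a single group. The bound has no synchronization term. It can tend to zero while the coverage tends to zero.

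## 5 Lower Bounds

Fix $\epsilon>0$ and $a\in(0,1/4)$. Let $n\to\infty$ with $n^{1/2+a}\le d\le n^{1-a}$, where $4\mid d$ and $d\mid n$. Consider Example 1 with $q=1$ and $n/d$ parcels of $d$ nodes each, so that $m=gn/d$ and $r=d/g$.

Let $\mathcal G$ be the class of graphs with degrees at most $d$ that satisfy Assumption 3(i) and the spectral-gap case of 3(iii) with $\gamma=1/50$. Define the minimax error
$$\Delta^\star=\inf_{\widehat\pi}\ \sup_{A\in\mathcal G}\ \mathbb E\|\widehat\pi-\pi\|_1 .$$

**Theorem 4 (Resolution limit).** *In this setting:*

- *(a) If $m\le3(n/d)\log(n/d)$, then $\Delta^\star\to2$. This holds even if the estimator is given $Z$.*
- *(b) If $m=(n/d)\lceil b\log n\rceil$ for a fixed $b\ge1$, then $\limsup\Delta^\star\le C\sqrt{\log(2+b)/b}$.*

Since $\log(n/d)\ge a\log n$, a constant-factor increase in $m$ takes the error from its largest possible value to below any fixed tolerance.

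In the hard instances for (a), one parcel carries almost all of the controllability, but the expected coarse matrix does not depend on which parcel it is. Algorithm 1 therefore succeeds in (b) by using information that is absent from the mean.

The following two obstructions apply to every method, including methods that know $A$.

**Proposition 5.**

- *(a) If $m<\lfloor n/(d+1)\rfloor$ and $\alpha d\ge1$, there is a graph with degrees at most $d$ for which (1) is not stabilizable with any $B\in\mathbb R^{n\times m}$.*
- *(b) Let $n,m,d$ be powers of two with $\max(4m,2d)\le n\le md$. There is a graph with degrees at most $d$ such that $\|A-X\|\ge\frac14\sqrt{nd/m}$ for every $X$ of rank at most $m$.*

For unweighted graphs and groups of equal expected size, (4) is within a factor $C\sqrt{\log n\,\log(2+R)}$ of the bound in (b). In this worst-case sense, blurred passive reduction nearly matches the best reduction designed from the full network.

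## 6 Conclusion and Future work

When a coarse measurement is blurred, its fluctuations give a reduced-order model of the fine system without any community structure. This model supports controllability analysis and feedback design. For the parcel instruments of Section 5, we determined the number of groups needed to estimate group average controllability up to a constant factor.

We assumed independent assignments and exact counts. An error $E$ in $N$ changes $\widehat A$ by at most $4\|E\|/q$, so the instrument must be accurate on the scale of the fluctuations. Theorem 2 bounds the asymptotic decay rate but not the transient or the control energy. Dependent assignments, unknown filters and energy-constrained feedback remain open.

## A Appendix

**Notations**: Put $\ell=\log n$, $h=r/q$ and $p=3\ell$. Then $\ell/q\le h$. For a random matrix $X$, let $|X|_p=(\mathbb E\|X\|^p)^{1/p}$. By Markov's inequality, $\|X\|\le e|X|_p$ with probability at least $1-n^{-3}$. Let $\|Y\|_{\rm row}$ be the largest Euclidean norm of a row of $Y$.

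Define
$$G=q^{-1/2}(Z-P),\qquad S_0=q^{-1/2}FP,\qquad\Gamma=q^{-1/2}Z\operatorname{Diag}(\zeta),$$
where $\zeta$ is an independent standard Gaussian vector. Let $\Gamma'$ be an independent copy of $\Gamma$. A subscript $v$ on $Z,P,G,\Gamma$ denotes a column.

We have $S=FG+S_0$, $\|S_0\|\le n^{-1/2}$ and $\|F\|\le2$. Since the columns of $F$ are unit vectors,
$$\|G_v\|^2\le4/q,\qquad \|FG_v\|^2\le4/q,\qquad1-1/n\le\mathbb E\|FG_v\|^2\le1.\tag{7}$$

**Useful inequalities**: All matrices below have dimensions at most $n$.

1. Let $W_i\succeq0$ be independent, with $\mathbb Ee^{\theta W_i}\preceq I+\theta B_i$ for some $\theta>0$. Subadditivity of matrix cumulants [21, Lemma 3.4] gives $\mathbb Ee^{\theta\|\sum W_i\|}\le ne^{\theta\|\sum B_i\|}$. Hence
$$\Big|\sum W_i\Big|_p\le\Big\|\sum B_i\Big\|+4\ell/\theta .$$
If $\|W_i\|\le b$, one may take $\theta=1/b$ and $B_i=2\mathbb EW_i$.

2. For fixed matrices $B_i$, the Gaussian series bound [21, Theorem 1.5] gives
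$$\Big|\sum\zeta_iB_i\Big|_p\le C\sqrt\ell\,\max\Big(\Big\|\sum B_iB_i^{\mathsf T}\Big\|,\Big\|\sum B_i^{\mathsf T}B_i\Big\|\Big)^{1/2}.$$

3. For independent random matrices $X_i$, symmetrization and Jensen's inequality [22, Chapter 6] give $|\sum(X_i-\mathbb EX_i)|_p\le3|\sum\zeta_iX_i|_p$. In particular, $|GY|_p\le3|\Gamma Y|_p$.

4. For matrix-valued bilinear maps $f_{uv}$,
$$\Big|\sum_{u\ne v}f_{uv}(G_u,G_v)\Big|_p\le36\,\Big|\sum_{u,v}f_{uv}(\Gamma_u,\Gamma'_v)\Big|_p .$$
Indeed, the left sum is four times the average, over subsets $\mathcal S\subseteq[n]$, of the sum over $u\in\mathcal S$, $v\notin\mathcal S$. For fixed $\mathcal S$, we may replace $G_v$ by an independent copy $G'_v$. The result is a conditional expectation of $\sum_{u,v}f_{uv}(G_u,G'_v)$. Apply Jensen's inequality, and then item 3 twice.

5. If $x\sim\mathcal N(0,\Sigma)$ and $\operatorname{tr}\Sigma\le\tau$, then $\mathbb Ee^{\|x\|^2/(4\tau)}\le\sqrt2$ by Jensen's inequality. Cauchy–Schwarz then gives
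$$\mathbb E\big[e^{\|x\|^2/(8\tau)}xx^{\mathsf T}\big]\preceq3\Sigma.$$
We combine this with $e^{\theta W}\preceq I+\theta e^{\theta\|W\|}W$, valid for $W\succeq0$.

### A.1 Lemma and Proof: Norms of coarsened matrices

**Lemma 1.** *For fixed $Y\in\mathbb R^{n\times k}$ with $k\le n$, and fixed $B\in\mathbb R^{n\times n}$,*
$$|\Gamma Y|_p\le C\big(\|Y\|+\sqrt{h\ell}\,\|Y\|_{\rm row}\big),\tag{8}$$
$$|GBG^{\mathsf T}|_p\le C\big(\|B\|+\sqrt{h\ell}\,(\|B\|_{\rm row}+\|B^{\mathsf T}\|_{\rm row})+h\ell\,\|B\|_{\max}\big).\tag{9}$$

*Proof.* Let $y_v^{\mathsf T}$ be the rows of $Y$ and put $y=\|Y\|_{\rm row}$. Given $Z$, the rows $x_i^{\mathsf T}$ of $\Gamma Y$ are independent centered Gaussians with covariances
$$\Sigma_i=q^{-1}\sum_{v\in\mathcal K_i}y_vy_v^{\mathsf T}.$$
Let $\tau=\max_i\operatorname{tr}\Sigma_i$. Then $\tau\le q^{-1}y^2\max_ir_i$, and $\max_ir_i=\|\sum_vZ_vZ_v^{\mathsf T}\|$. Two uses of the bounded case of item 1 give
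$$|\tau|_p\le6hy^2,\qquad\Big|\sum_i\Sigma_i\Big|_p\le2\|Y\|^2+4hy^2.\tag{10}$$

By item 5, item 1 applies conditionally on $Z$ to $W_i=x_ix_i^{\mathsf T}$, with $\theta=1/(8\tau)$ and $B_i=3\Sigma_i$. (If $\tau=0$, the sum vanishes.) Therefore
$$|\Gamma Y|_p^2\le\Big|\sum_i x_ix_i^{\mathsf T}\Big|_p\le3\Big|\sum_i\Sigma_i\Big|_p+32\ell\,|\tau|_p,$$
which proves (8).

For (9), the terms $\sum_vB_{vv}G_vG_v^{\mathsf T}$ have norm at most $\|B\|_{\max}\|GG^{\mathsf T}\|$. Item 1 and (7) give $|GG^{\mathsf T}|_p\le18h$.

By item 4, the other terms contribute at most $36|\Gamma B\Gamma'^{\mathsf T}|_p$. Applying (8) conditionally on $\Gamma'$ bounds this by
$$C\Big(|\Gamma'B^{\mathsf T}|_p+\sqrt{h\ell}\;n^{1/p}\max_u|\Gamma'B^{\mathsf T}e_u|_p\Big).$$
Now apply (8) to $B^{\mathsf T}$ and to each vector $B^{\mathsf T}e_u$. ∎

### A.2 Lemma and Proof: Embedding of incoherent subspaces

**Lemma 2.** *Let $V$ have orthonormal columns, and suppose $y=\|V\|_{\rm row}$ satisfies $h\ell y^2\le1$. With probability at least $1-n^{-3}$,*
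$$\|V^{\mathsf T}S^{\mathsf T}SV-I\|\le C\sqrt{h\ell}\,y.$$

*Proof.* Since $\|S_0\|\le n^{-1/2}\le y$, it suffices to prove $|V^{\mathsf T}G^{\mathsf T}HGV-I|_p\le C\sqrt{h\ell}\,y$. Use the notation of Lemma 1 with $Y=V$, adding primes for $\Gamma'$. With $w_v=\|FG_v\|^2$,
$$V^{\mathsf T}G^{\mathsf T}HGV=\sum_vw_vy_vy_v^{\mathsf T}+\sum_{u\ne v}(G_u^{\mathsf T}HG_v)\,y_uy_v^{\mathsf T}.$$

By (7), the mean of the first sum is within $1/n$ of $I$. By item 1, $|\sum w_vy_vy_v^{\mathsf T}|_p\le C$. Items 3 and 2 then bound its deviation from its mean by
$$C\sqrt{\ell y^2/q}\;\Big|\sum_vw_vy_vy_v^{\mathsf T}\Big|_p^{1/2}\le C\sqrt h\,y .$$

By item 4, it remains to bound $|V^{\mathsf T}\Gamma^{\mathsf T}H\Gamma'V|_p$. Put $b_i=\sum_jH_{ij}x_j'$. Given $Z$ and $\Gamma'$, this matrix is the Gaussian series
$$q^{-1/2}\sum_i\sum_{v\in\mathcal K_i}\zeta_vy_vb_i^{\mathsf T}.$$
Its two variance matrices are
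$$Q_1=\sum_i(\operatorname{tr}\Sigma_i)\,b_ib_i^{\mathsf T},\qquad Q_2=\sum_i\|b_i\|^2\,\Sigma_i .$$

We have $\|Q_1\|^{1/2}\le4\sqrt\tau\,\|\Gamma'V\|$. By independence, (8) and (10), this has $L^p$ norm at most $C\sqrt h\,y$.

For $Q_2$, Cauchy–Schwarz gives $\|b_i\|^2\le4\sum_j|H_{ij}|\,\|x_j'\|^2$. Thus
$$Q_2\preceq4\sum_j\|x_j'\|^2\,\overline\Sigma_j,\qquad\overline\Sigma_j=\sum_i|H_{ij}|\,\Sigma_i .$$
Here $\|\overline\Sigma_j\|\le4\tau$ and $\sum_j\overline\Sigma_j\preceq4\sum_i\Sigma_i$. Given $Z$ and $Z'$, the summands are independent. By the trace of item 5, item 1 applies with $\theta=1/(32\tau\tau')$ and $B_j=3\tau'\overline\Sigma_j$. Since $\tau'$ is independent of $Z$,
$$|Q_2|_p\le C|\tau'|_p\Big(\Big|\sum_i\Sigma_i\Big|_p+\ell\,|\tau|_p\Big)\le Chy^2 .$$
Item 2 completes the proof. ∎

### A.3 Proof of Theorem 1

Put $\eta_0=d/\sqrt R=\sqrt{h\ell d}$ and $\Omega=AA^{\mathsf T}+A^{\mathsf T}A$. The diagonal entries of $\Omega$ are at most $2d$.

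For $j\ge0$, let $\nu_j=2^jC_0\eta_0$, where $C_0\ge2$ is chosen below. Let $E_j$ be an orthonormal basis for the eigenvectors of $\Omega$ with eigenvalues in $[\nu_j^2,\nu_{j+1}^2)$. Put
$$V_j=[E_j,E_{j+1},\dots],\qquad\Pi=V_0V_0^{\mathsf T}.$$
Since $\|\Omega\|\le2\|A\|^2$, the number $J$ of nonempty $V_j$ is at most $C\log(2+\|A\|/\eta_0)\le C\ell$.

*Construction of $U$.* From $\nu_j^2V_jV_j^{\mathsf T}\preceq\Omega$ we get $\|V_j\|_{\rm row}\le\sqrt{2d}/\nu_j$. By Lemma 2, with probability at least $1-Jn^{-3}$,
$$\|V_j^{\mathsf T}S^{\mathsf T}SV_j-I\|\le\delta_j:=C_1\eta_0/\nu_j\qquad\text{for all }j.$$
The constant $C_1$ does not depend on $C_0$. Choose $C_0\ge4C_1$, so that $\delta_j\le1/4$.

The orthogonal projection of $SE_j$ onto the range of $SV_{j+1}$ has norm at most $\delta_j/\sqrt{1-\delta_j}\le2\delta_j$. Subtracting it from $SE_j$ leaves a matrix $Y_j$ with
$$\|Y_j^{\mathsf T}Y_j-I\|\le\delta_j+4\delta_j^2\le2\delta_j.$$
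Therefore $O_j=Y_j(Y_j^{\mathsf T}Y_j)^{-1/2}$ has orthonormal columns, and $\|SE_j-O_j\|\le4\delta_j$.

The range of $O_j$ lies in that of $SV_j$ and is orthogonal to that of $SV_{j+1}$. So the ranges of the $O_j$ are mutually orthogonal. As $m\le n$, there is an isometry $U:\mathbb R^m\to\mathbb R^n$ with $UO_j=E_j$ for all $j$.

Set $D=US-I$. Then $\|DE_j\|\le4\delta_j$, and hence
$$\max\big(\|D\Pi A\|^2,\|D\Pi A^{\mathsf T}\|^2\big)\le\|D\Pi\Omega\Pi D^{\mathsf T}\|\le\sum_{j<J}\nu_{j+1}^2(4\delta_j)^2\le CJ\eta_0^2.\tag{11}$$

*The remainder.* Let $A_2=A-\Pi A\Pi=(I-\Pi)A+\Pi A(I-\Pi)$. Then $\|A_2\|\le2\nu_0$.

Because $\Pi\Omega\Pi\preceq\Omega$, the rows of $\Pi A$ and $\Pi A^{\mathsf T}$ have norm at most $\sqrt{2d}$. The rows of $\Pi$ have norm at most $\sqrt{2d}/\nu_0$. It follows that
$$\|A_2\|_{\rm row},\ \|A_2^{\mathsf T}\|_{\rm row}\le3\sqrt d,\qquad\|A_2\|_{\max}\le1+2d/\nu_0 .$$
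Since $R\ge1$, we have $h\ell=\eta_0^2/d\le\eta_0$. Lemma 1 and item 3 give, with probability at least $1-4n^{-3}$,
$$\|G\Pi\|\le C,\qquad\|GA_2\|+\|A_2G^{\mathsf T}\|+\|GA_2G^{\mathsf T}\|\le C\eta_0 .$$

Every port has the form $\sqrt q\,LG+LP$, with $\|\sqrt qL\|\le2$ and $\|LP\|\le1$. Hence, whenever each of $T,T'$ is a port or the identity,
$$\|T\Pi\|\le C,\qquad\|T'A_2T^{\mathsf T}\|\le C\eta_0.\tag{12}$$

*Conclusion.* We have
$$DAT^{\mathsf T}=(D\Pi A)(\Pi T^{\mathsf T})+USA_2T^{\mathsf T}-A_2T^{\mathsf T}.$$
By (11) and (12), its norm is at most $C\sqrt{J+1}\,\eta_0$. The same argument applies to $A^{\mathsf T}$, which proves (5).

Inequality (4) follows, after enlarging the constant in $\eta$, from
$$U\widehat AU^{\mathsf T}-A=DAS^{\mathsf T}U^{\mathsf T}+AD^{\mathsf T}.$$
The last assertion follows from (12). The total failure probability is at most $(J+4)n^{-3}\le1/n$. ∎

### A.4 Proofs of Corollary 1 and Theorem 2

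Write $A'=U\widehat AU^{\mathsf T}$. The conclusions of Theorem 1 are homogeneous in $(A,\widehat A,\eta)$, so we absorb $\alpha$ into these quantities.

*Proof of Corollary 1.* We use
$$A'^t-A^t=\sum_{k<t}A^k(A'-A)A'^{\,t-1-k}.$$
It shows that every partial sum $\beta'$ of $\sum_t\|A'^t\|$ satisfies $\beta'\le\beta+\beta\eta\beta'$. Hence
$$\sum_t\|A'^t\|\le2\beta,\qquad\sum_t\|A'^t-A^t\|\le2\beta^2\eta .$$
In particular, $\widehat A$ is stable.

By (5), $\|U\widehat B-AT^{\mathsf T}\|\le\eta$ and $\|\widehat CU^{\mathsf T}-T'A\|\le\eta$. All four matrices have norm at most $C\beta$, because $\|A\|\le\beta$. Since $\widehat C\widehat A^{\,t}\widehat B=(\widehat CU^{\mathsf T})A'^t(U\widehat B)$, the impulse-response bound follows.

Likewise, the block rows $[A^tAT^{\mathsf T}]_{t\ge0}$ and $[A'^tU\widehat B]_{t\ge0}$ have norms at most $C\beta^2$ and differ by at most $C\beta^3\eta$. Multiplying each by its transpose gives the Gramian bound. ∎

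*Proof of Theorem 2.* Define
$$\xi[t]=x[t]-S^{\mathsf T}u[t-1],\qquad v[t]=Uu[t-1],\qquad w[t]=\xi[t]+v[t].$$
Put $e_t=\|\xi[t]\|+\|v[t]\|$ and $b=\|A\|+\eta$, so that $\|A'\|\le b$. Equations (1) and (6) become
$$\xi[t+1]=A\xi[t]+AS^{\mathsf T}u[t-1]=Aw[t]+AD^{\mathsf T}v[t],$$
$$v[t+1]=-A'\big(w[t]+D\xi[t]\big).$$

The first equation and (5) give $\|D\xi[t]\|\le\eta e_{t-1}$. Adding the two equations and using (4) and (5),
$$\|w[t+1]\|\le2\eta e_t+b\eta e_{t-1}.$$
Consequently,
$$e_{t+1}\le2b\|w[t]\|+\eta e_t+b\eta e_{t-1}\le\eta e_t+5b\eta e_{t-1}+2b^2\eta e_{t-2}.$$

Let $\mu=3(\eta b^2)^{1/3}$. Since $\eta\le b$,
$$\frac\eta\mu+\frac{5b\eta}{\mu^2}+\frac{2b^2\eta}{\mu^3}\le\frac13+\frac59+\frac2{27}<1 .$$
By induction, $e_t=O(\mu^t)$ for every initial condition. The closed-loop state is a fixed linear function of $(\xi[t],v[t])$, so the spectral radius is at most $\mu$. ∎

### A.5 Proof of Theorem 3

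Let $\lambda=\rho(A)\in[\gamma d,d]$, $z=\epsilon+\lambda$ and $\delta=\eta/\lambda$. Let $\mathcal B$ denote the bracket in the theorem. Then $\delta\le C_\gamma\mathcal B$. Also, both $(qd)^{-1/2}$ and $n^{-1/2}$ are at most $\mathcal B$. We may assume $\delta\le\gamma/8$, because the error never exceeds $2$.

Define
$$\Psi=\sum_{k\ge2}(A/z)^{2k},\qquad c'=A\mathbf1/z^2,\qquad c''=\operatorname{diag}(\Psi),\qquad c=c'+c''.$$
Expanding the Gramian in (2) gives $r_i\theta_i-1=(Zc)_i/r_i$. We compare both $q^{-1}Zc$ and $\widehat c$ with $\bar c=q^{-1}Pc$, which satisfies $\|\bar c\|_1=\|c\|_1$.

In the spectral-gap case of Assumption 3(iii), set
$$X=\frac{A-\lambda\phi\phi^{\mathsf T}}z,\qquad\psi=\frac{\lambda^4}{\epsilon(\lambda+\epsilon)^2(2\lambda+\epsilon)}.$$
In the other case, set $X=A/z$ and $\psi=0$, and omit the terms involving $\phi$. In both cases $\|X\|\le1-\gamma/3$, and
$$\Psi=\psi\,\phi\phi^{\mathsf T}+\sum_{k\ge2}X^{2k},\qquad\|c\|_1\ge\psi+\|A\|_F^2/z^2\ge\gamma nd/z^2 .\tag{13}$$

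*Step 1: sampling error.* The Perron contribution to $c_v$ is at most $\phi_v^2\|c\|_1$. The rest is $\sum_{k\ge1}(X^{2k})_{vv}\le C_\gamma d/z^2$. Hence $\|c\|_\infty\le C_\gamma\kappa^2\|c\|_1/n$. Since $m/q\le n/(\gamma r)$,
$$\sqrt{m/q}\,\|c\|\le C_\gamma\kappa r^{-1/2}\|c\|_1.\tag{14}$$
For every fixed vector $x$, independence and Cauchy–Schwarz give
$$\mathbb E\|q^{-1}(Z-P)x\|_1\le\sqrt{m/q}\,\|x\|.\tag{15}$$
In particular, $\mathbb E\|q^{-1}Zc-\bar c\|_1\le C_\gamma\mathcal B\|c\|_1$.

*Step 2: degrees.* Let $\chi=Z^{\mathsf T}\mathbf1$, so that $N\mathbf1=ZA\chi$. The entries of $\chi$ are independent Bernoulli($q$) variables. Since $A_{vv}=0$, the variable $(A\chi)_v$ is independent of $Z_v$. Therefore
$$\mathbb E\|q^{-2}N\mathbf1-q^{-1}ZA\mathbf1\|_1\le n\sqrt{d/q}\le C_\gamma\mathcal B\,\|A\mathbf1\|_1 .$$

Let $\mathcal E$ be the event of Theorem 1. On $\mathcal E$ we have $|\widehat z/z-1|\le\delta$. With (14) and (15), this gives
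$$\mathbb E\big[1_{\mathcal E}\,\|(q\widehat z)^{-2}N\mathbf1-q^{-1}Pc'\|_1\big]\le C_\gamma\mathcal B\|c\|_1.\tag{16}$$

*Step 3: comparison of $\widehat\Psi$ with $S\Psi S^{\mathsf T}$.* Work on $\mathcal E$. Define $\widehat X,\widehat\psi,\widehat\phi$ from $A'$ and $\widehat z$ as we defined $X,\psi,\phi$ from $A$ and $z$. Weyl's inequality and the Davis–Kahan theorem give
$$\|\widehat X\|\le1-\gamma/3,\qquad\|\widehat X-X\|+\|\widehat\phi\widehat\phi^{\mathsf T}-\phi\phi^{\mathsf T}\|\le C_\gamma\delta .$$
Also $|\widehat\psi-\psi|\le C\delta\psi$, because the derivative of $\log\psi$ with respect to $\log\lambda$ lies in $[1,4]$.

For $k\ge2$, telescope the difference of powers and estimate two factors of each term in Frobenius norm:
$$\|\widehat X^{2k}-X^{2k}\|_*\le2k(1-\gamma/3)^{2k-3}\,\|\widehat X-X\|\,\max(\|X\|_F,\|\widehat X\|_F)^2 .$$
Summing over $k$ and using (13),
$$\|U\widehat\Psi U^{\mathsf T}-\Psi\|_*\le C_\gamma\delta\big(\|c\|_1+\|\widehat A\|_F^2/z^2\big).$$

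Next, $\|DA\|\le\eta$ implies $\|D\phi\|\le\delta$ and $\|DX\|\le\delta$. Hence
$$\|(I+D)\Psi(I+D)^{\mathsf T}-\Psi\|_*\le3\delta\Big(\psi+\sum_{k\ge2}\operatorname{tr}X^{2k-2}\Big)\le C_\gamma\delta\|c\|_1 .$$

The columns $s_v=FG_v$ are independent and centered. By (7) and the zero diagonal of $A$,
$$\mathbb E\|FGAG^{\mathsf T}F\|_F^2\le2\|A\|_F^2,\qquad\mathbb E\|FGA\|_F^2\le\|A\|_F^2.$$
So $\mathbb E\|\widehat A\|_F^2\le C\|A\|_F^2$. Since $I+D=US$, we conclude that
$$\mathbb E\big[1_{\mathcal E}\,\|\widehat\Psi-S\Psi S^{\mathsf T}\|_*\big]\le C_\gamma\mathcal B\|c\|_1.\tag{17}$$

We may replace $S$ by $FG$ in (17). Indeed, $\|S_0\Psi^{1/2}\|_F^2\le\operatorname{tr}\Psi/n$ and $\mathbb E\|FG\Psi^{1/2}\|_F^2\le\operatorname{tr}\Psi$, so the replacement costs at most $3n^{-1/2}\operatorname{tr}\Psi$.

*Step 4: averaging over cells.* Put $\bar p_v=P_v/q$ and $\Xi_v=F\operatorname{Diag}(\bar p_v)F$. Then $\Xi_v-\mathbb Es_vs_v^{\mathsf T}$ is positive semidefinite, with trace at most $1/n$.

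Let a superscript $\mathcal I$ denote restriction to a cell, and let $\bar p_{\mathcal Iv}$ be the average of $\bar p_v$ on that cell. Then
$$\Xi_v^{\mathcal I}=\bar p_{\mathcal Iv}H^{\mathcal I}+\sum_j(\bar p_{jv}-\bar p_{\mathcal Iv})\,(Fe_j)^{\mathcal I}\big((Fe_j)^{\mathcal I}\big)^{\mathsf T}.$$
The nuclear norms of the last sum add up to at most $\omega$ over all cells. Moreover, $\|H^{\mathcal I}\|_F\le2\sqrt g$ and $\sum_{\mathcal I}\bar p_{\mathcal Iv}=1/g$. Finally, $F\succeq H/2$ gives $F_{ii}\ge1/2$, so $\|M\bar p_v-\bar p_v\|_1\le4\omega$. Therefore
$$\sum_{\mathcal I}\|\Xi_v^{\mathcal I}\|_F\le2g^{-1/2}+\omega,\qquad\|M\operatorname{diag}(\Xi_v)-\bar p_v\|_1\le5\omega.\tag{18}$$

The sum of $\operatorname{diag}(FG\Psi G^{\mathsf T}F)$ over a cell is $\sum_{u,v}\Psi_{uv}\langle s_u^{\mathcal I},s_v^{\mathcal I}\rangle$. Since $\Psi_{uv}^2\le c''_uc''_v$, the terms with $u\ne v$ together have second moment at most
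$$2\sum_{u,v}c''_uc''_v\operatorname{tr}(\Xi_u^{\mathcal I}\Xi_v^{\mathcal I})\le2\Big(\sum_vc''_v\|\Xi_v^{\mathcal I}\|_F\Big)^2 .$$

For the terms with $u=v$, the variances add up to at most $4\|c\|^2/q$ over all cells, by (7). Their expected absolute deviations therefore add up to at most $2\sqrt{m/q}\,\|c\|$. Their means differ from $\sum_vc_v''\operatorname{tr}\Xi_v^{\mathcal I}$ by at most $\|c\|_1/n$ in total. Using (14) and (18),
$$\mathbb E\|M\operatorname{diag}(FG\Psi G^{\mathsf T}F)-q^{-1}Pc''\|_1\le C_\gamma\mathcal B\|c\|_1.\tag{19}$$

*Step 5: normalization.* Since $\|M\operatorname{diag}(Y)\|_1\le\|Y\|_*$, equations (16), (17) and (19) give
$$\mathbb E\big[1_{\mathcal E}\|\widehat c-\bar c\|_1\big]\le C_\gamma\mathcal B\|\bar c\|_1 .$$
By Chernoff's bound and Assumption 3(ii), all $r_i$ lie in $[\gamma r/2,2r]$ with probability at least $1-1/n$. On that event, dividing coordinate $i$ by $r_i$ increases relative $\ell_1$ errors by a factor of at most $4/\gamma$.

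Now apply
$$\Big\|\frac{x}{\|x\|_1}-\frac{y}{\|y\|_1}\Big\|_1\le\frac{2\|x-y\|_1}{\|y\|_1}$$
with $y_i=\bar c_i/r_i$, once for $\widehat\pi$ and once for $\pi$. The exceptional events contribute at most $4/n$. ∎

### A.6 Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4(b).* Apply Theorem 3 with parcels as cells. Here $\omega=0$, $g\to\infty$, $R=g/\log n\to b$, and $\kappa^2/r\le Cng/d^2\to0$. ∎

*Proof of Theorem 4(a).* Let $J=n/d$ and $s=d/2$. We construct a random graph with no edges between parcels.

Split each parcel into fixed sets $\mathcal X,\mathcal Y_1,\mathcal Y_2$ of sizes $s,s/2,s/2$. Make $\mathcal Y_1\cup\mathcal Y_2$ a clique. Independently for each $v\in\mathcal X$, draw two fair bits $b_{v1},b_{v2}$ with correlation $\varrho$. Join $v$ to all of $\mathcal Y_k$ exactly when $b_{vk}=1$. We use $\varrho=1/2$ in one uniformly chosen parcel $j_\star$, and $\varrho=0$ in all others.

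*The spectrum.* In one parcel, let $y_\pm=(\mathbf1_{\mathcal Y_1}\pm\mathbf1_{\mathcal Y_2})/\sqrt s$, and let $b_\pm=(b_{\cdot1}\pm b_{\cdot2})/2$, supported on $\mathcal X$. Up to a diagonal matrix of norm one, the parcel's adjacency matrix is
$$s\,y_+y_+^{\mathsf T}+\sqrt s\sum_\pm\big(b_\pm y_\pm^{\mathsf T}+y_\pm b_\pm^{\mathsf T}\big).$$
By Hoeffding's inequality, with probability tending to one and uniformly over parcels,
$$\frac{\|b_+\|^2}s=\frac{3+\varrho}8+o(1),\qquad\frac{\|b_-\|^2}s=\frac{1-\varrho}8+o(1),\qquad\frac{b_+^{\mathsf T}b_-}s=o(1).$$
The largest eigenvalue of the parcel, divided by $s$, therefore tends to $\frac12\big(1+\sqrt{(5+\varrho)/2}\big)$. This is $1.290\ldots$ for $\varrho=0$ and $1.329\ldots$ for $\varrho=1/2$. Its other eigenvalues have modulus below $s/2$.

All degrees are below $d$, and the average degree is at least $(s-1)/2$. So $A\in\mathcal G$ with probability tending to one, and its Perron vector is then supported in parcel $j_\star$.

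The Perron eigenvalue contributes $\lambda^2/(\epsilon(2\lambda+\epsilon))=\Theta(d)$ to $\|c\|_1$. All other eigenvalues contribute $O(\|A\|_F^2/\lambda^2)=O(n/d)=o(d)$. All $r_i$ lie in $[r/2,2r]$ with probability tending to one. Hence the mass of $\pi$ on the groups of parcel $j_\star$ tends to one in probability.

*The data do not identify $j_\star$.* Condition on $Z$. The matrix $N$ is determined by the two bit sums $\sum_{v\in\mathcal K_i\cap\mathcal X}b_{vk}$, $k=1,2$, in each group. We may give these sums to the estimator. Let $\mathbb E_0$ denote expectation when $\varrho=0$ everywhere.

Consider a group with $t$ nodes from $\mathcal X$, and put $\xi_v=2b_{v1}-1$ and $\xi_v'=2b_{v2}-1$. The likelihood ratio of its bits, for correlation $\varrho$ against correlation zero, is $\prod_v(1+\varrho\,\xi_v\xi'_v)$. Conditioning on the two sums averages over separate permutations of $\xi$ and $\xi'$. The likelihood ratio of the sums is therefore
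$$\sum_{k=0}^t\varrho^k\binom tk^{-1}\mathsf e_k(\xi)\,\mathsf e_k(\xi'),$$
where $\mathsf e_k$ is the $k$-th elementary symmetric polynomial. This is the classical Krawtchouk expansion.

Under $\mathbb E_0$, the $\mathsf e_k$ are orthogonal and have second moments $\binom tk$. So for $\varrho=1/2$ the likelihood ratio has second moment $\sum_{k\le t}4^{-k}\le4/3$, regardless of the group size.

Let $\Lambda_j$ be the likelihood ratio of all the sums when $j_\star=j$. Groups are conditionally independent and $g\le3\log J$, so
$$\mathbb E_0\Lambda_j^2\le(4/3)^g\le J^{0.87}.$$
Let $\mu_j$ be the mass that $\widehat\pi$ assigns to parcel $j$. Since $\sum_j\mu_j^2\le1$, Cauchy–Schwarz gives
$$\mathbb E\mu_{j_\star}=\frac1J\sum_j\mathbb E_0[\Lambda_j\mu_j]\le\frac1J\Big(\sum_j\mathbb E_0\Lambda_j^2\Big)^{1/2}\le J^{-0.06}\to0 .$$
Thus the average error tends to $2$, uniformly over estimators. Graphs outside $\mathcal G$ contribute $o(1)$ to this average, so $\Delta^\star\to2$. ∎

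*Proof of Proposition 5.* (a) Take $\lfloor n/(d+1)\rfloor$ disjoint cliques of size $d+1$, leaving any other nodes isolated. The eigenvalue $d$ has multiplicity greater than $m$, so it has an eigenvector $w$ with $w^{\mathsf T}B=0$. Then $w^{\mathsf T}x[t+1]=\alpha d\,w^{\mathsf T}x[t]$ for every input.

(b) Put $t=n/(4m)$ and $k=d/t$. Let $\mathcal H$ be a Hadamard matrix of order $k$. The zero-one matrix $E=(\mathcal H+\mathbf1\mathbf1^{\mathsf T})/2$ is a rank-one perturbation of $\mathcal H/2$. It therefore has at least $k-1$ singular values of size at least $\sqrt k/2$.

Take $n/(2d)$ disjoint copies of the bipartite graph with biadjacency matrix $E\otimes\mathbf1_t\mathbf1_t^{\mathsf T}$. The degrees are at most $d$. At least $n(k-1)/d>m$ singular values are at least $t\sqrt k/2=\frac14\sqrt{nd/m}$. The Eckart–Young theorem finishes the proof. ∎

### A.7 Verification of Example 2

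Let $k$ be the side of the torus. Let $H$ act along the first axis as the circulant matrix with symbol
$$\widehat H(\vartheta)=4\big(1-2|\vartheta-\pi|/\pi\big)_+,\qquad\vartheta\in\tfrac{2\pi}k\{0,\dots,k-1\}.$$
The symbol is nonnegative and has mean one, so $H\succeq0$ and $H_{ii}=1$. The entries of $H$ form a Fejér kernel with alternating signs. Its absolute row sums therefore equal $\widehat H(\pi)=4$.

Let $f$ be the distribution of the first voxel coordinate of a measured node. For $\pi/2\le\vartheta\le3\pi/2$, Poisson summation gives
$$|\widehat f(\vartheta)|\le\sum_{j\in\mathbb Z}e^{-\sigma^2(\vartheta+2\pi j)^2/2}\le3e^{-\pi^2\sigma^2/8}.$$
The voxel coordinates are independent, so Parseval's identity gives $\|FP_v\|^2\le9q^2e^{-\pi^2\sigma^2/4}$. For $\sigma^2\ge\log n$ and large $n$,
$$\|FP\|^2\le9q^2n^{1-\pi^2/4}\le q/n.$$

It remains to bound $\omega$. The symbol of $F$ has total variation $4$. Summation by parts shows that the entry of $F$ at offset $j$ has modulus at most $1/|j|$, for $0<|j|\le k/2$. Shifting $\bar p_v=P_v/q$ by $j$ voxels changes it by at most $\min(2,|j|/\sigma)$ in $\ell_1$ norm. In particular, $\|M\bar p_v-\bar p_v\|_1\le g/\sigma$. Hence
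$$\omega\le\frac g\sigma+\sum_{j\ne0}\frac{\min(2,|j|/\sigma)}{j^2}\le\frac{C(g+\log\sigma)}\sigma .\qquad∎$$
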